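# Memoryless Agents with Noisy Lagrangian Measurements: the Optimal Worst-Case Convergence Exponent for Convex Programs is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study agents that solve a convex program from sampled, noisy values of its Lagrangian, using neither their own positions nor past measurements. The Lagrangian must have a saddle point, but smoothness, strict convexity and the Slater condition are not required. We construct a randomized extremum seeking law that broadcasts one bit per sample. Given a bound on the problem data and sufficiently small initial gains, it converges exactly to the set of saddle points under sub-Gaussian noise, with probability arbitrarily close to one. The cost error and the constraint violation along the actual trajectory are $O(t^{-1/4}\log^8t)$. Under Gaussian noise, no law for such agents attains an exponent above $1/4$ uniformly over the same problem class, even with unquantized measurements. Both results hold for single integrators and unicycles.

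**Keywords:** multi-agent systems, convex optimization, extremum seeking, saddle points, convergence rate.

## 1. INTRODUCTION

Suppose that the joint position $x\in\mathbb R^n$ of a group of agents has to approach a solution of

$$\min_x F(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=\overline{1,m},\tag{1}$$

where $F,g_j:\mathbb R^n\to\mathbb R$ are convex. These functions are unknown, and the only measured quantity is the Lagrangian

$$L(x,\lambda)=F(x)+\lambda^Tg(x),\qquad\lambda\in\mathbb R^m_+.\tag{2}$$

Grushkovskaya and Ebenbauer (2016) introduced this problem, removing the separate constraint measurements used by Dürr et al. (2013). Their agents are *memoryless*: the input depends only on time and on the current value of $L$. For $C^2$ data and exact measurements, and under further assumptions, they proved practical uniform asymptotic stability of the set of saddle points. Thus the trajectories reach a neighborhood of this set.

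Later work obtained practical stability for projected primal-dual schemes with measured constraints (Chen et al. (2025)), merely monotone games (Krilašević and Grammatico (2021)), and locally Lipschitz costs (Williams (2026)). Exact convergence with rates is known for strongly convex unconstrained costs (Yilmaz et al. (2024)) and for strongly monotone games with measured linear constraints (Tatarenko and Kamgarpour (2025)). For nonsmooth problems, one-point gradient estimates yield the exponent $1/4$ for time averages, using projections onto known compact sets (Flaxman et al. (2005); Beznosikov et al. (2021)). A bound for time averages does not control the physical trajectory, which may circle around a saddle point.

We determine the best exponent for the trajectory of memoryless agents with sampled, noisy Lagrangian measurements.

- Theorem 1 replaces practical by exact convergence, with error $O(t^{-1/4}\log^8t)$. It covers every convex program with a saddle point, and uses one noisy bit per sample and no states other than $x$ and $\lambda$. It is semi-global and holds with high probability. Its stability estimate concerns the positions only, since the multipliers may undergo a bounded transient.
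- Theorem 2 shows that, under Gaussian noise, no memoryless law has a larger worst-case exponent, whatever its nonlinearity, dither or multiplier update.

The second result does not come from the usual statistical obstruction: with memory and a known feasible set, the time-averaged error can be $t^{-1/2}$ up to logarithms (Agarwal et al. (2013)). The closest lower bounds we know are those of Hu et al. (2016). They concern adversarial biased gradient oracles, whereas our laws receive actual function values and need not estimate gradients.

Several ingredients of Theorem 1 are known. We use one-measurement gradient estimates (Spall (1997); Nesterov and Spokoiny (2017)), randomized broadcast control (Azuma et al. (2013)), the classical dithered comparator, and a quadratic regularization in the multipliers (Mahdavi et al. (2012)). The use of nested time scales is related to the last-iterate analyses of Shamir and Zhang (2013) and Harvey et al. (2019). Here the multipliers run fast enough for the agents to follow the subgradient flow of a penalty function on all these scales. This controls both the value and the slope of that function.

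Section 2 collects definitions and tools. Section 3 proves both results for single integrators, and Section 4 transfers them to unicycles.

## 2. PRELIMINARIES

### 2.1 Subgradient flows and martingales

For a convex $P:\mathbb R^n\to\mathbb R$, let $\Phi_\tau$ be the flow of $\dot w\in-\partial P(w)$, and let $\sigma(x)=\min\{|p|:p\in\partial P(x)\}$.

**Lemma 1** (Brézis (1973), Chapter III). For all $x,v\in\mathbb R^n$ and $\tau>0$,

$$|\Phi_\tau x-v|^2+2\tau\big(P(\Phi_\tau x)-P(v)\big)\le|x-v|^2,\tag{3}$$

$$\sigma(\Phi_\tau x)\le\sigma(v)+|x-v|/\tau,\tag{4}$$

$$\tau\sigma(\Phi_\tau x)^2\le P(x)-P(\Phi_\tau x),\qquad|\Phi_\tau x-x|\le\tau\sigma(x).\tag{5}$$

**Lemma 2** (Azuma–Hoeffding). Let $X_i$ be scalar martingale differences with deterministic bounds $|X_i|\le c_i$, and let $s>0$. With probability at least $1-2e^{-s^2/2}$, all their partial sums have modulus at most $s(\sum_ic_i^2)^{1/2}$.

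### 2.2 Saddle points

Let $S_L$ be the set of saddle points of (2). Recall that $(x^*,\lambda^*)\in S_L$ if and only if $x^*$ is feasible, $x^*$ minimizes $L(\cdot,\lambda^*)$, $\lambda^*\ge0$, and $\lambda_j^*g_j(x^*)=0$ for all $j$. In this case, with $F^*$ the optimal value of (1),

$$L(\bar x,\lambda)\le F^*\le L(x,\lambda^*)\tag{6}$$

for every solution $\bar x$, every $x$, and every $\lambda\ge0$. We measure the error by

$$\mathcal E(x)=|F(x)-F^*|+\max\{0,g_1(x),\dots,g_m(x)\}.$$

**Definition 1.** A problem (1) with initial position $x^0$ belongs to $\mathcal P(R)$ if it has a saddle point such that $d:=|x^0-x^*|\le R$, $|\lambda^*|\le R$, and $F,g_j$ are $R$-Lipschitz and bounded in modulus by $R$ on $B_3$. Here $B_s=\{x:|x-x^*|\le d+s\}$.

Finite convex functions are locally Lipschitz. Hence every problem with $S_L\ne\emptyset$, with any initial position, belongs to some $\mathcal P(R)$.

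### 2.3 Measurements and control laws

At the integer times $t\ge t_0$, a sensor measures

$$y_t=L(x(t),\lambda(t))+\xi_t.$$

All random dither signals are collected in a seed $\omega$, independent of the noise. We assume the following.

**A1** The $\xi_t$ are independent, and $\mathbb Ee^{s\xi_t}\le e^{s^2/2}$ for all $s\in\mathbb R$.

This includes standard Gaussian noise and exact measurements.

**Definition 2.** A law is *memoryless* if $x(t+1)-x(t)=u_t(y_t,\omega)$ for measurable functions $u_t$. The multiplier $\lambda(t)\in\mathbb R^m_+$ may be any measurable function of $\omega$ and the earlier measurements.

## 3. AGENTS WITH SINGLE-INTEGRATOR DYNAMICS

### 3.1 Control design

Let $\dot x=u_t$ on $[t,t+1)$, and hold $\lambda$ constant on this interval. Round $k\ge k_0$ consists of the samples $2k$ and $2k+1$, so that $t_0=2k_0$. Put

$$q_k=\log k,\quad a_k=k^{-1/4},\quad\gamma_k=a_k^3q_k^{-6},\quad\Gamma_k=a_kq_k^{-7},\quad r_k=a_kq_k^2.$$

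The seed consists of independent scalar variables:

- the entries of $\phi_k\in\mathbb R^n$ are standard normal, conditioned to lie in $[-q_k,q_k]$;
- the entries of $\psi_k\in\mathbb R^m$ are uniform on $\{-1,1\}$;
- the thresholds $\vartheta_t$ are uniform on $[-1,1]$.

In round $k$ the sensor broadcasts $b_t=\operatorname{sign}(y_t-q_k\vartheta_t)$. The agents apply

$$u_{2k}=a_k\phi_k,\qquad u_{2k+1}=-a_k\phi_k-\gamma_kG_k,\qquad G_k=q_ka_k^{-1}b_{2k+1}\phi_k.\tag{7}$$

Let $\Pi$ be the projection onto $\Lambda=[0,R+1]^m$. Starting from any $\mu_{k_0}\in\Lambda$, set

$$\begin{aligned}\lambda(2k)&=\mu_k+(\mathbf 1+\psi_k)/q_k,\qquad Y_k=q_k^2b_{2k}\psi_k,\\ \lambda(2k+1)&=\mu_{k+1}=\Pi\big(\mu_k+\Gamma_k(Y_k-r_k\mu_k)\big).\end{aligned}\tag{8}$$

Apart from time, each agent uses only its own dither and the current bit. Each multiplier also uses its own value.

**Theorem 1.** Let A1 hold and $R\ge1$. There exist $C$ and $t_*$, depending only on $n,m,R$, with the following property. For every problem in $\mathcal P(R)$ and every even $t_0\ge t_*$, with probability at least $1-1/t_0$, the solution of (7), (8) with $x(t_0)=x^0$ satisfies:

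1. $|x(t)-x^*|\le|x^0-x^*|+C(\log t_0)^{-1/2}$ for all $t\ge t_0$;
2. $\mathcal E(x(t))\le Ct^{-1/4}\log^8t$ for all $t\ge2t_0$;
3. $\operatorname{dist}\big((x(t),\lambda(t)),S_L\big)\le\rho(t)$ for all $t\ge2t_0$, where the deterministic function $\rho(t)\to0$ may depend on the problem but not on $t_0$;
4. $x(t)$ converges to a solution of (1).

**Proof.** Constants $C$ depend only on $n,m,R$, and $k_0$ is large in terms of these numbers. Write $z_k=x(2k)$. Then $z_{k+1}=z_k-\gamma_kG_k$, and for $t\in[2k,2k+2)$,

$$|x(t)-z_k|\le Ca_kq_k,\qquad|\lambda(t)-\mu_k|\le C/q_k.\tag{9}$$

It therefore suffices to study $(z_k,\mu_k)$. Put $L_r(x,\lambda)=L(x,\lambda)-\frac r2|\lambda|^2$.

*Step 1. One round.* Let $\bar Y_k$ be the conditional mean of $Y_k$ given the earlier rounds. Let $\bar G_k$ be the conditional mean of $G_k$ given those rounds and $\psi_k,\vartheta_{2k},\xi_{2k}$. Wherever the agents are, the martingale differences $\Delta_k=G_k-\bar G_k$ and $\Delta_k'=Y_k-\bar Y_k$ satisfy

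$$|\Delta_k|\le Cq_k^2/a_k,\qquad|\Delta'_k|\le Cq_k^2.$$

Suppose that $z_k\in B_1$. Both sampled values of $L$ then have modulus at most $q_k/2$. Averaging $q_kb_t$ over $\vartheta_t$ gives $y_t$ clipped to $[-q_k,q_k]$. By A1, averaging also over $\xi_t$ gives $L+O(e^{-q_k^2/8})$. Since $L$ is affine in $\lambda$,

$$\bar Y_k=g(z_k)+O(a_k).$$

Integration by parts in each entry of $\phi_k$ has boundary terms $O(e^{-q_k^2/2})$ and gives

$$\bar G_k=\mathbb E_\phi\nabla_xL(z_k+a_k\phi_k,\mu_{k+1})+O(a_k),$$

where the gradient exists almost everywhere. In particular, $|\bar G_k|\le C$.

For $w\in B_2$, apply the subgradient inequality between $z_k+a_k\phi_k$ and $w+a_k\phi_k$. Since $\mathbb E|\phi_k|\le\sqrt n$ and $|\mu_{k+1}-\mu_k|\le Ca_k$,

$$\bar G_k^T(z_k-w)\ge L(z_k,\mu_k)-L(w,\mu_k)-Ca_k.$$

Also, $\gamma_k|G_k|^2+\Gamma_k|Y_k-r_k\mu_k|^2\le Ca_k$. Expand the squares, using the nonexpansiveness of $\Pi$ and the concavity of $L_{r_k}$ in $\lambda$. For all $w\in B_2$ and $\lambda\in\Lambda$ we obtain

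$$\begin{aligned}|z_{k+1}-w|^2\le{}&|z_k-w|^2-2\gamma_k\big[L(z_k,\mu_k)-L(w,\mu_k)\big]\\&+C\gamma_ka_k-2\gamma_k\Delta_k^T(z_k-w),\end{aligned}\tag{10}$$

$$\begin{aligned}|\mu_{k+1}-\lambda|^2\le{}&|\mu_k-\lambda|^2-2\Gamma_k\big[L_{r_k}(z_k,\lambda)-L_{r_k}(z_k,\mu_k)\big]\\&+C\Gamma_ka_k+2\Gamma_k(\Delta'_k)^T(\mu_k-\lambda).\end{aligned}\tag{11}$$

*Step 2. Stability.* Let

$$V_k=|z_k-x^*|^2+(\gamma_k/\Gamma_k)|\mu_k-\lambda^*|^2.$$

The weight $\gamma_k/\Gamma_k=a_k^2q_k$ decreases to zero. By (6), (10) and (11), whenever $z_k\in B_1$,

$$V_{k+1}\le V_k+\frac{C}{kq_k^4}-2\gamma_k\Delta_k^T(z_k-x^*)+2\gamma_k(\Delta'_k)^T(\mu_k-\lambda^*).\tag{12}$$

Multiplied by the indicator of $z_k\in B_1$, the last two terms are martingale differences bounded by $Ck^{-1/2}q_k^{-4}$. Apply Lemma 2 with $s=q_{k_0}$ and discard the exceptional events. Induction gives $V_k\le d^2+C/q_{k_0}$ and $z_k\in B_1$ for all $k$. This proves assertion 1.

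*Step 3. The multipliers track a best response.* Fix $K\ge2k_0$, and write $a,q,\gamma,\Gamma,r$ for the parameters at $K$. On $J=[K-K/q^2,K]$ the parameters are within a factor of two of these values, and $|r_k-r|\le Ca$. Hence (11) holds on $J$ with $L_r$ in place of $L_{r_k}$.

In Steps 3 and 4 we apply Lemma 2 with $s=q$ to at most $CK^2$ scalar martingales and discard the exceptional events. Summed over all $K\ge2k_0$, and including Step 2, the discarded probability is at most $1/t_0$.

Define the convex function $P(x)=\max_{\lambda\in\Lambda}L_r(x,\lambda)$. The unique maximizer is $\hat\lambda(x)=\Pi(g(x)/r)$. On $B_3$, the function $P$ is $C$-Lipschitz and $\hat\lambda$ is $C/r$-Lipschitz. Strong concavity gives

$$\delta_k:=P(z_k)-L_r(z_k,\mu_k)\ge\tfrac r2|\mu_k-\hat\lambda(z_k)|^2.\tag{13}$$

Put $W=\lceil q^6/a^2\rceil$ and consider a block $[i,i+W]\subset J$. By Lemma 2, throughout the block,

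$$|z_k-z_i|\le C\gamma W+C\gamma q^3\sqrt W/a\le Ca.\tag{14}$$

Thus $L_r(z_k,\hat\lambda(z_i))\ge P(z_k)-Ca$. Sum (11) with $\lambda=\hat\lambda(z_i)$, starting from any index $j$ in the block. The deterministic errors total at most $C\Gamma aW\le C/q$, and the martingale terms total at most $C\Gamma q^3\sqrt W\le C/q$. Therefore

$$|\mu_{i+W}-\hat\lambda(z_i)|^2+\Gamma\sum_{k=j}^{i+W-1}\delta_k\le|\mu_j-\hat\lambda(z_i)|^2+C/q.\tag{15}$$

Taking $j=i$ yields

$$\sum_{k=i}^{i+W-1}\delta_k\le C/\Gamma\le CaqW.\tag{16}$$

Now let $i=K-W$, and choose $j$ in the block with $\delta_j\le Caq$. From (13)–(15) and $r=aq^2$ we get

$$|\mu_K-\hat\lambda(z_K)|^2\le C/q.\tag{17}$$

*Step 4. The agents follow the flow of $P$.* Let $[i,i+N]\subset J$, where $N$ is a positive multiple of $W$, and let $\tau=\sum_{k=i}^{i+N-1}\gamma_k$. We claim that

$$|z_{i+N}-\Phi_\tau z_i|^2\le Caq\tau.\tag{18}$$

Set $w_i=z_i$ and $w_{k+1}=\Phi_{\gamma_k}w_k$. We have $P(x^*)=F^*$, $P\ge F^*-rR^2/2$, and $\tau r\le2q^{-6}$. Hence (3) gives $w_k\in B_2$, and (5) gives $|w_{k+1}-w_k|\le C\gamma$.

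By (3),

$$|z_k-w_{k+1}|^2\le|z_k-w_k|^2+2\gamma_k\big(P(z_k)-P(w_{k+1})\big).$$

Combine this with (10) for $w=w_{k+1}$, using $L_r(w,\mu_k)\le P(w)$:

$$|z_{k+1}-w_{k+1}|^2\le|z_k-w_k|^2+2\gamma_k\delta_k+C\gamma a-2\gamma_k\Delta_k^T(z_k-w_{k+1}).$$

By (16), the two middle terms sum to at most $C_1aq\tau$ for some constant $C_1\ge1$. Put $D^2=2C_1aq\tau$. Multiply the last term by the predictable indicator of $|z_k-w_{k+1}|\le2D$. Lemma 2 bounds its partial sums by

$$CD\gamma q^3\sqrt N/a\le CD\sqrt{a\tau}\le D^2/2.$$

Since $D\ge a$ and $\gamma/a\to0$, the inequality $|z_k-w_k|\le D$ makes the indicator equal to one. Induction now gives $|z_k-w_k|\le D$ throughout the interval, which proves (18).

*Step 5. The rate.* Let $H$ be the largest integer with $(2^{H+1}-1)W\le K/q^2$. Take consecutive intervals of lengths $2^HW,2^{H-1}W,\dots,W$, the last ending at $K$. For the interval of length $2^hW$, let $\tau_h$ be the sum of its gains $\gamma_k$, and let $v_h$ be the image under $\Phi_{\tau_h}$ of the value of $z$ at its left end.

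Then $H\le Cq$, $1/\tau_H\le Caq^8$, and $\tau_h$ is comparable to $2^ha$. By (18), $v_h$ lies within $Ca\sqrt{2^hq}$ of the value of $z$ at the right end. Lemma 1 gives

$$P(v_H)\le F^*+Caq^8,\qquad\sigma(v_H)^2\le Caq^8,$$

and, for $h<H$,

$$P(v_h)\le P(v_{h+1})+Caq,\qquad\sigma(v_h)\le\sigma(v_{h+1})+C\sqrt{q/2^h}.\tag{19}$$

Summing the first inequalities and using $|z_K-v_0|\le Ca\sqrt q$, we obtain $P(z_K)\le F^*+Caq^8$. With $e_j$ the $j$th unit vector, the definition of $P$ and (6) give

$$F\le P,\qquad F^*+g_j-Cr\le L_r(\cdot,\lambda^*+e_j)\le P,\qquad F\ge F^*-(\lambda^*)^Tg.$$

Thus $\mathcal E(z_K)\le Caq^8$, and (9) proves assertion 2.

*Step 6. Convergence.* Choose $h$ with $q^{3/2}\le2^h<2q^{3/2}$; then $h\le H$ for large $k_0$. The geometric sum in (19) gives $\sigma(v_h)\le Cq^{-1/4}$. By (18), and by (14) on the remaining $2^h-1$ blocks, $|v_h-z_K|\le Caq^{3/2}$. Hence (17) gives $|\hat\lambda(v_h)-\mu_K|\le Cq^{-1/2}$.

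Because the maximizer defining $P$ is unique, $\partial P(v_h)=\partial_xL(v_h,\hat\lambda(v_h))$. Therefore

$$L(x,\hat\lambda(v_h))\ge L(v_h,\hat\lambda(v_h))-Cq^{-1/4}|x-v_h|\quad\text{for all }x.$$

Let $(\bar x,\bar\lambda)$ be a limit of pairs $(z_K,\mu_K)$ with $K\to\infty$, where the retained outcome and $k_0\le K/2$ may vary with $K$. By Step 5, $\bar x$ solves (1). By the last inequality, it minimizes $L(\cdot,\bar\lambda)$. If $g_j(\bar x)<0$, then eventually $\hat\lambda_j(v_h)=0$, so $\bar\lambda_j=0$. Thus $(\bar x,\bar\lambda)\in S_L$, and compactness of $B_1\times\Lambda$ proves assertion 3.

Finally, let $\bar x$ be a cluster point of one trajectory. Since (10) holds for all $w\in B_2$ simultaneously, (12) remains true with $\bar x$ in place of $x^*$. The two martingale series in (12) and the series $\sum\gamma_k\Delta_k$ converge almost surely on the retained event, because their increments have square-summable bounds. The modified $V_k$ therefore converges. Its limit is zero along a subsequence, so $z_k\to\bar x$. ∎

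### 3.2 Optimality of the exponent

**Theorem 2.** Let the $\xi_t$ be independent standard normal variables. Let $\alpha>1/4$, $C_0>0$, and let $t_1\ge t_0\ge1$ be integers. No memoryless law satisfies

$$\mathbb P\big(F(x(t))-F^*\le C_0t^{-\alpha}\text{ for all integers }t\ge t_1\big)\ge0.9\tag{20}$$

for every problem in $\mathcal P(4)$ that has $x^0=0$ and satisfies the Slater condition.

The idea is that a law which settles at sharp minima of unknown height must react weakly to its measurements. It then cannot follow a gentle slope.

**Proof.** Suppose that such a law exists, and call the event in (20) *success*. We may assume $\alpha\le1/3$. Put $\eta_t=C_0t^{-\alpha}$ and fix $\kappa\in(0,1)$ with $\alpha(4-\kappa)>1$. All costs below depend only on the first coordinate. We write $x_t$ and $u_t(y)$ for the first coordinates of the position and the displacement, and $\xi$ for a standard normal variable.

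Given the seed, the density of the measurements up to a finite time is a product of normal densities evaluated at $y_t-L(x(t),\lambda(t))$. By Scheffé's lemma, pointwise convergence of Lagrangians implies convergence in total variation of the joint law of these measurements and the seed. Taking $g_j\equiv-\varepsilon$ and $\varepsilon\downarrow0$, first on finite horizons, extends (20) to $g\equiv0$. From now on $L=F$.

*Step 1. Large displacements are rare.* For $|c|\le1$, let $p(c,\omega)$ be the conditional probability of success for $F_c(x)=|x|+c$. Call a seed *good* if

$$p(0,\omega)>0\quad\text{and}\quad\int_{-1}^1p(c,\omega)\,dc>0.$$

Each condition has probability at least $0.9$, so good seeds have probability at least $0.8$.

In Steps 1–4 we fix a good seed. Constants may depend on it, and all times are sufficiently large. There exist $p_0>0$ and a set $E\subset[-1,1]$ of positive measure, containing $0$, on which $p(c,\omega)\ge p_0$.

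For measurable $0\le f\le1$ and $|c|,|c'|\le\eta_t$, comparison of the normal densities on $|y|\le\log t$ gives

$$\mathbb Ef(c+\xi)\le2\,\mathbb Ef(c'+\xi)+t^{-2}.\tag{21}$$

Let $\bar u_t$ be $u_t$ clipped to $[-2\eta_t,2\eta_t]$, and let $A_t=\{y:u_t(y)\ne\bar u_t(y)\}$. Success for $F_c$ implies $|x_t|\le\eta_t$, and hence $y_t\notin A_t$, for all $t\ge t_1$. Apply Lévy's conditional Borel–Cantelli lemma for $F_0$. On some successful path, the conditional probabilities of $y_t\in A_t$ are summable. By (21),

$$\sum_t\sup_{|c|\le\eta_t}\mathbb P(c+\xi\in A_t)<\infty.\tag{22}$$

*Step 2. Means and variances.* Partition the times from $t_1$ onward into consecutive windows $I=[i,i+\lceil\eta_i^{-2}\rceil)$. In a given window write $\eta=\eta_i$. Since $2\alpha<1$, we have $\eta/2\le\eta_t\le\eta$ on $I$. Let $M_t(c)$ and $s_t(c)^2$ be the mean and variance of $\bar u_t(c+\xi)$.

Fix $c\in E$ and run the law on $F_c$. With probability at least $p_0$, all partial sums over $I$ of

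$$\bar u_t\big(c+\min\{|x_t|,\eta\}+\xi_t\big)$$

have modulus at most $2\eta$. The shifts $\min\{|x_t|,\eta\}$ are predictable and bounded by $\eta$. Remove them by a Gaussian change of measure, whose likelihood ratio has second moment at most $e^{|I|\eta^2}\le e^2$. By Cauchy–Schwarz, the independent variables $\bar u_t(c+\xi_t)$ obey the same partial-sum bound with probability at least $p_1=p_0^2e^{-2}$.

Subtract two independent copies of this sequence, and stop when the sum first exceeds $4\eta$ in modulus. The stopped sum is bounded by $8\eta$, and no stopping occurs with probability at least $p_1^2$. Optional stopping gives $2p_1^2\sum_Is_t(c)^2\le64\eta^2$. Chebyshev's inequality then bounds the partial sums of the means. Thus

$$\sum_{t\in I}s_t(c)^2\le C\eta^2,\qquad\max_{j\in I}\Big|\sum_{t=i}^jM_t(c)\Big|\le C\eta\qquad(c\in E).\tag{23}$$

*Step 3. Dependence on the measured level.* We have $M_t(c)=\mathbb E[\bar u_t(\xi)e^{c\xi-c^2/2}]$. Expanding the exponential in Hermite polynomials shows that the $j$th Taylor coefficient of $M_t$ has modulus at most $s_t(0)/\sqrt{j!}$ for $j\ge1$. By (23) and Cauchy–Schwarz, $\sum_Is_t(0)\le C$. Hence

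$$\sum_{t\in I}\max_{|c|\le1}|M_t'(c)|\le C,\tag{24}$$

and the Taylor coefficients of $\Psi=\sum_IM_t$ are bounded by $C/\sqrt{j!}$.

For fixed $\epsilon>0$, let $Q$ be the Taylor polynomial of $\Psi$ of degree $N=\lceil\epsilon\log(1/\eta)\rceil$. Factorial decay gives $|\Psi-Q|+|\Psi'-Q'|\le C\eta$ on $[-1,1]$, and (23) gives $|Q|\le C\eta$ on $E$. The Markov and Remez inequalities (Borwein and Erdélyi (1995)) imply

$$\max_{[-1,1]}|Q'|\le N^2(8/|E|)^N\sup_E|Q|.$$

Choosing $\epsilon$ small in terms of $|E|$ and $\kappa$, we conclude that

$$\max_{|c|\le1}|\Psi'(c)|\le C\eta^{1-\kappa}.\tag{25}$$

*Step 4. Gentle slopes.* Let $T_0<T$ be left endpoints of windows, and consider

$$F_\pm(x)=4\eta_T|x\mp1|.$$

These problems belong to $\mathcal P(4)$ for large $T$, and success implies $|x_T\mp1|\le1/4$. For either sign and $T_0\le t<T$, put

$$c_t=\min\{F_\pm(x_t),\eta_t\},\qquad\zeta_t=\bar u_t(c_t+\xi_t)-M_t(c_t).$$

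The $\zeta_t$ are martingale differences. By (21), their conditional variances are at most $2s_t(0)^2+16\eta_t^2t^{-2}$, and these sum to at most $C\eta^2$ over a window. Let $Z_I$ be the largest modulus of their partial sums over $I$. Doob's inequality gives $\mathbb EZ_I\le C\eta$.

Suppose that success occurs and that $c_t+\xi_t\notin A_t$ for $T_0\le t<T$. Then $c_t=F_\pm(x_t)$ and $x_{t+1}-x_t=M_t(c_t)+\zeta_t$. By (23) at $c=0$ and (24), we have $|x_t-x_i|\le C\eta+Z_I$ on $I$. Hence $|c_t-c_i|\le4\eta(C\eta+Z_I)$. Now (24) and (25) yield

$$\Big|\sum_{t\in I}\big(M_t(c_t)-M_t(0)\big)\Big|\le|\Psi(c_i)-\Psi(0)|+C\max_{t\in I}|c_t-c_i|\le C\eta^{2-\kappa}+C\eta Z_I.$$

Summed over the windows in $[T_0,T)$, the right-hand side has expectation at most $C\sum_{t\ge T_0}\eta_t^{4-\kappa}$. The variance of $\sum_{t=T_0}^{T-1}\zeta_t$ obeys the same bound. This bound and the tail of (22) tend to zero as $T_0\to\infty$. Consequently, with

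$$X=x_{T_0}+\sum_{t=T_0}^{T-1}M_t(0),$$

we have, for every good seed,

$$\sup_{T,\pm}\mathbb P_\pm\big(\text{success},\ |x_T-X|>1/4\mid\omega\big)\to0\quad\text{as }T_0\to\infty.\tag{26}$$

*Step 5. Contradiction.* By dominated convergence, fix $T_0$ so that the integral of the left-hand side of (26) over the good seeds is at most $0.1$. For all large $T$,

$$\mathbb P_+(X>0)\ge0.9-0.2-0.1=0.6,\qquad\mathbb P_-(X<0)\ge0.6.$$

Under both costs, $X$ is the same function of the seed and the measurements before $T_0$. The two laws of these data therefore differ by at least $0.2$ in total variation. But $F_\pm\to0$ pointwise as $T\to\infty$, so this distance tends to zero. ∎

## 4. AGENTS WITH UNICYCLE DYNAMICS

Let $n$ be even, and let the planar positions $x_i$, $i=\overline{1,n/2}$, obey

$$\dot x_i=\nu_i(\cos\theta_i,\sin\theta_i)^T,\qquad\theta_i(t)=\Omega_it+\theta_i^0.$$

The forward speed $\nu_i$ is the control. Agent $i$ knows its constant angular velocity $\Omega_i\ne0$, but not $\theta_i^0$.

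Put $f_i(s)=(\cos\Omega_is,\sin\Omega_is)^T$ and $\mathcal G_{i,t}=\int_t^{t+1}f_if_i^T\,ds$. This matrix is positive definite, with eigenvalues independent of $t$. Let $u_{i,t}\in\mathbb R^2$ be the $i$th block of (7), and apply

$$\nu_i(s)=f_i(s)^T\mathcal G_{i,t}^{-1}u_{i,t},\qquad s\in[t,t+1).\tag{27}$$

**Corollary 1.** Theorem 1 holds for the law (8), (27), with $C$, $t_*$ and $\rho$ depending also on the $\Omega_i$. Theorem 2 holds for all laws whose forward speeds depend only on time, the seed and the latest measurement.

**Proof.** Rotate the coordinates of agent $i$ by $-\theta_i^0$. This preserves $\mathcal P(R)$. In the new coordinates, (27) produces exactly the displacement $u_{i,t}$, and the excursion between samples is at most $C|u_{i,t}|$. Thus the sampled dynamics and the bounds (9) are those of Theorem 1. For the second statement, fix the initial headings and integrate over one sampling interval. The resulting displacement has the form required in Definition 2. ∎

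## 5. CONCLUSION

For memoryless agents with Gaussian measurement noise, $1/4$ is the supremum of the convergence exponents attainable with probability $0.9$ uniformly over $\mathcal P(R)$, $R\ge4$. One broadcast bit per sample attains it up to logarithms and gives exact convergence to the set of saddle points. We have not optimized the logarithmic factor or the starting time $t_*$, which is very large in our proof. The lower bound does not cover exact measurements, agents with position feedback, or classes with a uniform curvature bound.
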